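# The Depth Hierarchy of Implicit Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit normalizing flow (ImpFlow) block can replace two residual flow (ResFlow) blocks and, unlike them, has no bound on its Lipschitz constant. We ask whether depth still matters once this bound is gone. It does, at every depth and in every dimension $d\ge2$: the $\ell$-block ImpFlows contain all $L$-block ResFlows if and only if $L\le2\ell$. The separation holds for densities as well as maps. Some $(k+1)$-block ResFlow has a smooth density that no composition of $k$ Lipschitz, strongly monotone layers matches, even within a constant factor. The layers may have any width and any finite conditioning, and may be interleaved with linear maps. We also give a quantitative bound for classification, and a near-isometry whose density no ImpFlow of any depth represents. The planar winding obstruction has no direct analogue when $d\ge3$. We recover it by nesting spirals over many scales, which forces the network to behave like a planar one at some scale.

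## 1 Introduction

Normalizing flows model data by mapping it invertibly to a standard Gaussian. A bijection $f:\mathbb R^d\to\mathbb R^d$ with Jacobian $J_f$ gives the density

$$\ln p_f(x)=-\tfrac12|f(x)|^2-\tfrac d2\ln 2\pi+\ln|\det J_f(x)|.\tag{1}$$

ResFlows (Behrmann et al., 2019; Chen et al., 2019) build $f$ from blocks whose Lipschitz constant is less than 2, so they need depth in order to stretch space. Lu et al. (2021) remove this need with ImpFlows. One ImpFlow block can have any Lipschitz constant, and it represents every two-block ResFlow. They also find a three-block ResFlow that it cannot represent, because the Jacobian of a single block never has a negative eigenvalue.

Does this limitation persist beyond one block, or can a fixed number of ImpFlow blocks replace ResFlows of every depth? Lipschitz constants cannot decide the question. Neither can the Jacobian at a point, since two blocks already represent every linear map of positive determinant. In the plane one can count how far a map winds one point around another. For $d\ge3$ that count is undefined, and three blocks can produce a spiral with any number of turns (Sec. 4.1). For densities there is a further difficulty: many different maps give the same density.

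In this paper, we show that the hierarchy is strict at every level whenever $d\ge2$. Writing $\mathcal R_L$ and $\mathcal I_\ell$ for the $L$-block ResFlows and the $\ell$-block ImpFlows, we prove

$$\mathcal R_{2\ell+1}\not\subset\mathcal I_\ell\qquad\text{for all }\ell\ge1,$$

and the same for the corresponding families of densities. We also find the exchange rate with continuous time flows: one block replaces $\pi$ units of the Lipschitz constant of the velocity field, and no more.

All the lower bounds come from one geometric statement. We construct a set that $k+1$ residual blocks map into a hyperplane, and that $k$ monotone layers of given conditioning cannot.

## 2 Related Work

**Expressiveness of Invertible Networks.** The closest result is Corollary 2 of Lu et al. (2021), which is the case $\ell=1$ for maps. Ahn et al. (2022) compare single residual, inverse residual and monotone layers. Teshima et al. (2020) prove universality on compact sets with unbounded depth. Bartlett et al. (2018) and Lui et al. (2026) bound the depth on a compact domain in terms of second derivatives of the target. Cheng et al. (2026) express the least running time of a continuous flow as a geodesic distance. Convex potential flows are dense in distribution when their conditioning is unrestricted (Huang et al., 2021). Our results concern exact representation, global error, and approximation with bounded conditioning.

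**Depth Lower Bounds.** Existing bounds for flows use the Lipschitz constant of the target (Lu et al., 2021; Verine et al., 2021), or the special form or parameter count of the layers (Kong and Chaudhuri, 2020; Koehler et al., 2021). Depth hierarchies for ReLU networks trade depth against width (Safran, 2026). Our layers have unrestricted width, and our targets are multiples of near-isometries. We know of no earlier separation of all consecutive depths in this setting.

**Bi-Lipschitz Geometry.** Freedman and He (1988) bound the number of factors of small distortion in a planar spiral, and our use of spirals comes from them. For such factorizations in higher dimensions, see Fletcher and Markovic (2010), David et al. (2024) and, for quasiconformal maps, McMillan (2026). Our factors may have any finite distortion.

We borrow three further ideas. Nesting a pattern until a bounded quantity can no longer increase is the method of Burago and Kleiner (1998) and McMullen (1998). Finding a scale at which a Lipschitz map is nearly affine is quantitative differentiation (Dorronsoro, 1985; Bates et al., 1999). The rigidity gained by taking a product with a line is familiar from Rickman's rug (see Tukia, 1981). The new step is to make all hidden states affine in $d-2$ directions *at a place where the target winds*, and then to divide those directions out.

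## 3 Deep Implicit Normalizing Flows

We first recall the function families, and then define the larger family against which the lower bounds hold.

### 3.1 Residual, Implicit and Continuous Flows

For $0<\kappa<1$, let $\mathcal R(\kappa)$ consist of the maps $\mathrm{Id}+g$ with $g\in C^1(\mathbb R^d,\mathbb R^d)$ and $\mathrm{Lip}(g)\le\kappa$. Let $\mathcal R$ be the union of these families. Let $\mathcal F$ consist of the bi-Lipschitz $C^1$-diffeomorphisms of $\mathbb R^d$ with

$$\inf_{x,\ |v|=1}v^TJ_f(x)v>0.$$

The single-block ImpFlows form the family $\mathcal I=\{f_2^{-1}\circ f_1:f_1,f_2\in\mathcal R\}$. A subscript on a family denotes compositions of that many members. Lu et al. (2021, Lemma 1 and Theorem 2) prove that $\mathcal R\subset\mathcal F$ and $\mathcal I=\mathcal F_2$. Hence

$$\mathcal R_{2\ell}\subset\mathcal F_{2\ell}=\mathcal I_\ell.\tag{2}$$

We write $\mathcal C(V)$ for the time-one maps of $\dot x=v(t,x)$, where $v$ is $C^1$ and $\mathrm{Lip}(v(t,\cdot))\le V$ for all $t$.

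### 3.2 Layer Specification

**Definition 1.** Let $\Lambda\ge1$. A map $h:\mathbb R^d\to\mathbb R^d$ belongs to $\mathcal M(\Lambda)$ if $\mathrm{Lip}(h)\le\Lambda$ and there is a matrix $S$ with $\|S\|_2\le1$ such that

$$\langle S(h(x)-h(x')),\,x-x'\rangle\ge\Lambda^{-1}|x-x'|^2\qquad\text{for all }x,x'.$$

We call $\Lambda$ the *conditioning*, and set $\mathcal M=\bigcup_\Lambda\mathcal M(\Lambda)$.

Differentiability is not required, so ReLU networks are allowed.

**Lemma 1.** *Every $h\in\mathcal M(\Lambda)$ is a bijection with $\Lambda$-Lipschitz inverse. Moreover:*

- *$\mathcal F\subset\mathcal M$. The members of $\mathcal R(\kappa)$ and their inverses lie in $\mathcal M(4/(1-\kappa))$.*
- *$\mathcal M$ contains every Lipschitz triangular map whose $i$-th component has slope at least $\mu>0$ in $x_i$, for all $i$.*
- *$\mathcal M$ is closed under composition with invertible affine maps on either side.*

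The proof is in Appendix A.1. Thus $\mathcal M_{2\ell}$ contains the $\ell$-block ImpFlows, even with arbitrary invertible linear layers inserted. Lower bounds against $\mathcal M_k$ also cover $k$ globally Lipschitz coupling or autoregressive layers with slopes bounded below.

## 4 Expressive Power of Depth

Sec. 4.1 gives the upper bounds and a motivating example. Sec. 4.2 states the geometric obstruction. Sec. 4.3 and Sec. 4.4 apply it to maps and to classifiers. Proofs are collected in Appendix A.

### 4.1 Rotation Angles

A map in $\mathcal F$ turns the difference of two points by less than a right angle. Adding up such angles, as in the calculus of Ryu et al. (2022), gives the following bounds.

**Proposition 1.** *If $\lceil L/k\rceil\arcsin\kappa<\pi/2$, then $\mathcal R_L(\kappa)\subset\mathcal F_k$. If $V<k\pi/2$, then $\mathcal C(V)\subset\mathcal F_k$.*

Linear maps cannot show that these bounds are sharp for large $k$. A matrix of positive determinant is a positive definite matrix times a rotation. Every rotation is the cube of one whose angles are at most $\pi/3$. So the matrix lies in $\mathcal F_4=\mathcal I_2$.

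A single spherical spiral also fails when $d\ge3$. Let $Z_\theta$ and $X_\theta$ be the rotations by $\theta$ in the coordinate planes $(1,2)$ and $(2,3)$. Take $f(x)=Z_{\theta(|x|)}x$, where $\theta$ is smooth, constant near $0$, and satisfies $|\rho\,\theta'(\rho)|\le1/4$. The identity behind Dirac's belt trick is

$$Z_\theta=\big(Z_{\theta/2}X_{\pi/3}Z_{-\theta/2}\big)^3X_{\pi/3}^3.$$

It factors $f$ into six maps of the form $x\mapsto O(|x|)x$. Each has a Jacobian within $1/4$ of a rotation by $\pi/3$, and so lies in $\mathcal F$. Therefore $f\in\mathcal I_3$, however many turns it makes.

### 4.2 Nested Spirals

Write $x=(p,y)\in\mathbb R^2\times\mathbb R^m$ with $m=d-2$, and let $Y=[0,1]^m$. Let $R_\theta$ be the planar rotation by $\theta$. Our targets act only on $p$. They place smaller spirals along the arm of a spiral, for $n$ generations.

**Lemma 2.** *Let $k\ge1$ and $0<\delta\le1$. There are finite subsets $\Gamma_1\subset\Gamma_2\subset\cdots$ of the unit disc, containing $0$, and smooth isotopies $(\psi^n_t)_{t\in[0,1]}$ of the plane with the following properties. Each isotopy starts at the identity and is supported in the open unit disc.*

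*(a) For every $n$ and $p$ there are an angle $|\theta|\le k\pi/2$ and a matrix $U$, with $U^2=0$ and $\|U\|_2\le\delta$, such that*

$$J_{\psi^n_t}(p)=R_{t\theta}(I+tU)\qquad\text{for all }t.$$

*(b) The map $\psi^n_1$ fixes $0$ and sends $\Gamma_n$ into the vertical axis.*

The bounds in (a) do not depend on $n$. For small $\delta$, they imply that $k+1$ residual blocks with a fixed $\kappa$ send $\Gamma_n\times Y$ into a hyperplane, for every $n$. With one layer fewer this is impossible.

**Theorem 1** (No flattening with $k$ layers). *Let $d\ge2$, and take $k,\delta,\Gamma_n$ from Lemma 2. Let $K$ be an integer with*

$$K\ge100\,(k+1)\,d\,e^{5k\pi/\delta}\Lambda^{2k},$$

*and let $n\ge2K^{48}$. Then for every $g\in\mathcal M_k(\Lambda)$, every unit vector $a$ and every $\beta\in\mathbb R$,*

$$\max_{x\in\Gamma_n\times Y}|\langle a,g(x)\rangle-\beta|>\exp(-K^{50}).$$

The idea is that a network can use the extra dimensions to undo a spiral only if its hidden states oscillate in $y$. Oscillations at different scales are orthogonal, and the Lipschitz bound limits their total energy. At some spiral, therefore, the network must work in the plane, where $k$ layers are too few.

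### 4.3 Comparison with Deeper ResFlows

Placing larger spirals with more generations farther from the origin gives one target that works for all $\Lambda$ at once.

**Theorem 2.** *Let $d\ge2$ and $k\ge1$. Let $\mathcal T$ be either $\mathcal R_L(\kappa)$ with $L\arcsin\kappa>k\pi/2$, or $\mathcal C(V)$ with $V>k\pi/2$. There is a $C^\infty$ map $f\in\mathcal T$ such that*

$$\sup_{x\in\mathbb R^d}|f(x)-g(x)|=\infty\qquad\text{for every }g\in\mathcal M_k.$$

For $L>k$, the first hypothesis holds when $\kappa$ is close to 1. Together with Eqn. (2) and Proposition 1, this answers our question.

**Corollary 1.** *Let $d\ge2$ and $\ell\ge1$.*

- *$\mathcal R_L\subset\mathcal I_\ell$ if and only if $L\le2\ell$. In particular, $\mathcal I_1\subsetneqq\mathcal I_2\subsetneqq\cdots$.*
- *$\mathcal C(V)\subset\mathcal I_\ell$ if $V<\pi\ell$, and $\mathcal C(V)\not\subset\mathcal I_\ell$ if $V>\pi\ell$.*

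The condition $d\ge2$ is necessary, because on the line $\mathcal F$ is closed under composition.

### 4.4 Capacity on Classification

Theorem 1 involves only one linear function of the output. It therefore applies to a flow followed by a linear classifier.

**Corollary 2.** *Let $L\arcsin\kappa>k\pi/2$. There is a constant $C=C(k,L,\kappa)$ with the following property. For every $d\ge2$ and $\Lambda\ge1$ there is $f\in\mathcal R_L(\kappa)$ such that, for $x$ uniform on $[-2,2]^d$,*

$$\mathbb P\big[\operatorname{sign}(\langle a,g(x)\rangle-\beta)\ne\operatorname{sign}\langle e_1,f(x)\rangle\big]\ge\exp\big(-(Cd\Lambda^{2k})^{51}\big)$$

*for all $g\in\mathcal M_k(\Lambda)$, $a\ne0$ and $\beta\in\mathbb R$.*

For $d\ge3$, some dependence on $\Lambda$ is unavoidable. Our label is the sign of a function $\varphi(p)$. One coupling layer can compute $y_1+\varphi(p)/\eta$, whose sign is wrong only where $|\varphi|\le2\eta$. We have not optimized the exponent.

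## 5 Generative Modeling with Bounded Depth

A flow that cannot represent $f$ might still represent $p_f$ through a different map. The next theorem excludes this.

**Theorem 3** (Hierarchy of densities). *The map $f$ of Theorem 2 can be chosen so that the following also hold.*

*(i) For every $g\in\mathcal M_k$, $\ \operatorname{ess\,sup}_x|\ln p_f(x)-\ln p_g(x)|=\infty$.*

*(ii) For every $\Lambda$, $\ \inf_{g\in\mathcal M_k(\Lambda)}\|p_f-p_g\|_{L^1}>0$.*

So each additional ImpFlow block strictly enlarges the family of densities. By (ii), Lemma 1 and Pinsker's inequality, a single $(2\ell+1)$-block ResFlow density has positive KL distance from the $\ell$-block ImpFlows of all widths, for each fixed bound $\kappa'<1$ on their residual branches.

Using spirals with unboundedly many turns defeats all depths at once.

**Theorem 4.** *For every $\delta>0$ there is an area-preserving $C^\infty$-diffeomorphism $\phi$ of the plane with $\mathrm{Lip}(\phi),\mathrm{Lip}(\phi^{-1})\le1+\delta$ and the following property. For every $d\ge2$ and every $k$, the map $f=\phi\times\mathrm{Id}_{\mathbb R^{d-2}}$ satisfies (i) and (ii) of Theorem 3.*

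This $p_f$ is a fixed planar density times $d-2$ independent standard Gaussians. Its normalizing map is as close to distance-preserving as we like. Yet it is not the density of any ResFlow, any ImpFlow, or any continuous time flow with uniformly Lipschitz velocity.

## 6 Conclusions

Implicit blocks remove the cost of stretching but not the cost of rotation. In the worst case one ImpFlow block replaces exactly two residual blocks, for maps and for densities, in every dimension $d\ge2$.

These are statements about function families, and we do not claim that the gaps are visible in practice. The bound in Corollary 2 is very small, and Theorem 3 uses the tails of the density. We have not determined the true dependence of the error on $\Lambda$, or the boundary case $V=\pi\ell$. Our results give no lower bound for a fixed smooth target on a compact set when the conditioning is unrestricted.

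## A Additional Lemmas and Proofs

### A.1 Proofs for Lemma 1 and Proposition 1

Write $\Delta x=x-x'$ and $\Delta h=h(x)-h(x')$.

*Proof (Lemma 1).* Definition 1 gives $|\Delta h|\ge|\Delta x|/\Lambda$. It also shows that $S$ is invertible, since otherwise we could take $0\neq\Delta x\in\ker S^T$. For small $\eta>0$, the map $x\mapsto x-\eta S(h(x)-z)$ is a contraction. Its fixed point solves $h(x)=z$, so $h$ is onto.

For $h\in\mathcal F$, take $S=I$ and integrate the Jacobian along segments. For $h\in\mathcal R(\kappa)$,

$$\langle\Delta h,\Delta x\rangle\ge(1-\kappa)|\Delta x|^2\ge\tfrac{1-\kappa}4|\Delta h|^2,$$

which gives the claims for $h$ and $h^{-1}$.

If $h$ is triangular and $C$-Lipschitz with slopes at least $\mu$, then

$$\Delta h_i\,\Delta x_i\ge\frac\mu2\Delta x_i^2-\frac{C^2}{2\mu}\sum_{j<i}\Delta x_j^2.$$

Take $S=\operatorname{diag}(\eta,\dots,\eta^d)$ with $\eta\le1/2$. After summing, the coefficient of $\Delta x_j^2$ is at least $\eta^j(\mu/2-C^2\eta/\mu)$. This is positive for small $\eta$.

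Translations do not affect Definition 1. For $A\circ h\circ B$ with $A,B$ invertible matrices, use a positive multiple of $B^TSA^{-1}$. ∎

*Proof (Proposition 1).* Let $\angle h$ be the supremum of the angle between $\Delta h$ and $\Delta x$. It is subadditive under composition. A bi-Lipschitz $C^1$-diffeomorphism with $\angle h<\pi/2$ lies in $\mathcal F$.

A block in $\mathcal R(\kappa)$ has $\angle h\le\arcsin\kappa$, so we split the $L$ blocks into $k$ groups of at most $\lceil L/k\rceil$. Under a $V$-Lipschitz field, the direction of the difference of two trajectories moves at speed at most $V$. So we split time into $k$ equal intervals. ∎

### A.2 Proof for Lemma 2

Set

$$W=\frac{k\pi}2,\qquad T=\frac{5W}\delta,\qquad N_i=\lceil\sqrt i\,\rceil,\qquad r_1=1,\qquad r_{i+1}=\frac{e^{-2T}}{5i^2}\,r_i.$$

**The discs.** A disc of generation $i$ is closed, has radius $r_i$, and carries an angle $\omega\in[-W,W]$. Generation 1 is the unit disc, with $\omega=0$.

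Let $D$ be a disc of generation $i$ with center $c$ and angle $\omega$, and put $N=N_i$. For $0\le l\le N$ define

$$u_l=T\Big(1+\frac lN\Big),\quad\rho_l=r_ie^{-u_l},\quad\theta_l=W\Big(\frac{2l}N-1\Big),\quad p_l=c+\rho_lR_{-\theta_l}e_2.\tag{3}$$

The *marked points* of $D$ are $c,p_0,\dots,p_N$.

Choose a smooth $\vartheta:\mathbb R\to[-W,W]$ with $|\vartheta'|\le\delta$ that equals

- $\omega$ on $(-\infty,T/4]$,
- $\theta_l$ where $|u-u_l|\le T/(4N)$,
- $W$ on $[2T,\infty)$.

This is possible because each gap requires an average slope of at most $4W/T<\delta$. Put $\theta_D(p)=\vartheta(\ln(r_i/|p-c|))$ and $\theta_D(c)=W$.

The *children* of $D$ are the discs of radius $r_{i+1}$ centered at its marked points. Since $r_{i+1}\le\rho_l/(5N)$ and $T\ge1$, the child at $p_l$ lies in the annulus

$$\big|\ln(r_i/|p-c|)-u_l\big|<T/(4N).$$

These annuli are disjoint. The child at $c$ has radius at most $\rho_N/5$, while the others stay at distance at least $4\rho_N/5$ from $c$. So the children are disjoint, lie inside $D$, and $\theta_D$ is constant on each. That constant is the angle of the child. The children of all discs of generation $i$ form generation $i+1$.

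Let $\Gamma_n$ be the set of marked points of all discs of generation at most $n$.

**The isotopy.** On each disc $D$ of generation $i$, set

$$\tau_{i,t}(p)=c+R_{t(\theta_D(p)-\omega)}(p-c).$$

Elsewhere let $\tau_{i,t}$ be the identity. This is a smooth diffeomorphism. It preserves each such disc and is the identity near its boundary. Define $\psi_t^0=\mathrm{Id}$ and $\psi^n_t=\tau_{1,t}\circ\dots\circ\tau_{n,t}$.

We claim that on a disc $D$ of generation $i$, the map $\psi^{i-1}_t$ is a rigid motion with linear part $R_{t\omega}$. This holds for $i=1$. If it holds for $D$, then

$$\psi^i_t(p)=\psi^i_t(c)+R_{t\theta_D(p)}(p-c)\qquad(p\in D).\tag{4}$$

Since $\theta_D$ is constant on each child, the claim follows for the children.

For (a), there is nothing to prove outside the unit disc. Otherwise let $D$ be the smallest disc containing $p$ whose generation $i$ is at most $n$. Then $\psi^n_t=\psi^i_t$ near $p$. Differentiating (4) gives (a) with

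$$\theta=\theta_D(p),\qquad U=-\vartheta'\cdot(R_{\pi/2}e)e^T,\qquad e=\frac{p-c}{|p-c|},$$

and with $U=0$ at $p=c$.

For (b), a marked point of a disc is the center of a disc in every later generation, so all later twists fix it. Hence $\psi^n_1(0)=0$. For a disc of generation at most $n$, Eqns. (3) and (4) give $\psi^n_1(p_l)-\psi^n_1(c)=\rho_le_2$. Induction on the generation proves (b). ∎

### A.3 Proof for Theorem 1

Fix $K$ as in the theorem and put $M=K^{48}$. Note that $K\ge100d$ and $K\ge100e^{2T}$. We first prove an analytic lemma and a topological lemma.

**Lemma 3.** *Let $H$ be a $K$-Lipschitz map from $\mathbb R^d$ to a Euclidean space. There are a disc $D$ of generation $i\in[M,2M)$ and radius $r=r_i$, a cube $Q\subset Y$ of side $\lambda\ge K^5r$, a matrix $B$, and vectors $b_p$, such that every marked point $p$ of $D$ satisfies*

$$\Big(\frac1{|Q|}\int_Q|H(p,y)-b_p-By|^2\,dy\Big)^{1/2}\le10K^{-5}r.$$

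The matrix $B$ is the same for all marked points.

*Proof.* If $m=0$, then $Y$ is a point and there is nothing to prove. Let $m\ge1$. In this proof $\|\cdot\|$ is the norm of $L^2(Y)$, with the Frobenius norm on derivatives.

Expand functions on $Y$ in the orthonormal basis of products of cosines, with frequencies $\xi\in\pi\mathbb N_0^m$. For Lipschitz $G$,

$$\|\nabla G\|^2=\sum_\xi|\xi|^2|\hat G(\xi)|^2.$$

For finite sums we also have $\|\nabla^2G\|^2=\sum_\xi|\xi|^4|\hat G(\xi)|^2$. By rescaling, the first identity gives the Poincaré inequality on a cube of side $\lambda$, with constant at most $\lambda$.

Let $\nu_i=1/(ir_i)$, and let $P_i$ be the projection onto frequencies $|\xi|\le\nu_i$. Then $\nu_{i+1}\ge i/r_i\ge\nu_i$. Put $G_p=H(p,\cdot)$, so that $\|\nabla G_p\|\le\sqrt m\,K\le K^2$.

**Choosing the disc.** For a disc $D$ of generation $i$ with center $c$, define

$$\mathcal E(D)=\|\nabla P_iG_c\|^2\in[0,K^4].$$

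For a marked point $p$ of $D$,

$$\|\nabla P_i(G_p-G_c)\|\le\nu_iKr_i=K/i.\tag{5}$$

By orthogonality and (5), the child $D'$ centered at $p$ satisfies

$$\mathcal E(D')\ge\mathcal E(D)-2K^3/i+\|\nabla(P_{i+1}-P_i)G_p\|^2.$$

Suppose that every disc of generation in $[M,2M)$ had a marked point for which the last term exceeds $4K^4/M$. Following these children for $M$ steps would increase $\mathcal E$ by more than $4K^4-2K^3>K^4$, which is impossible. So some disc $D$ of generation $i\in[M,2M)$ has

$$\|\nabla(P_{i+1}-P_i)G_p\|\le2K^{-22}\qquad\text{for all its marked points }p.\tag{6}$$

**Choosing the cube.** We have $r\le(M-1)^{-2}\le K^{-5}$. So $Y$ can be partitioned into equal cubes of side $\lambda\in[K^5r,2K^5r]$. Let $A=\nabla P_iG_c$, and let $\bar A$ equal the mean of $A$ on each cube. The Poincaré inequality gives

$$\|A-\bar A\|\le\lambda\nu_iK^2\le2K^7/M.$$

Combining this with (5) and (6), we get $\|\nabla P_{i+1}G_p-\bar A\|\le3K^{-22}$.

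Apply the Poincaré inequality again on each cube. It gives a function $F_p$, affine with gradient $\bar A$ on each cube, such that

$$\|P_{i+1}G_p-F_p\|\le3K^{-22}\lambda\le6K^{-17}r.$$

Also $\|G_p-P_{i+1}G_p\|\le K^2/\nu_{i+1}\le K^2r/M$. Hence $\|G_p-F_p\|\le7K^{-17}r$.

There are $N_i+2\le2K^{24}$ marked points, so

$$\int_Y\sum_p|G_p-F_p|^2\le98K^{-10}r^2.$$

On some cube $Q$ the mean of the integrand obeys the same bound. Let $B$ be the value of $\bar A$ there. ∎

For a continuous path $z:[0,1]\to\mathbb R^2\setminus\{0\}$, let $\operatorname{turn}(z)$ be the net change of a continuous argument of $z$.

**Lemma 4.** *For $0\le j\le k$, let $B^j$ be a $d\times(d-2)$ matrix and let $v^j:[0,1]\to\mathbb R^d$ be continuous. Let $S_1,\dots,S_k$ be invertible. Suppose that for all $1\le j\le k$, all $s$, and all $(t,w)\ne0$,*

$$\big\langle S_j(tv^j(s)+B^jw),\ tv^{j-1}(s)+B^{j-1}w\big\rangle>0.\tag{7}$$

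*Suppose also that $\operatorname{ran}B^k$ and all the $v^k(s)$ lie in one linear hyperplane. Then $|\operatorname{turn}(\pi_0v^0)|<k\pi$ for every linear map $\pi_0:\mathbb R^d\to\mathbb R^2$ with kernel $\operatorname{ran}B^0$.*

*Proof.* By (7), each map $(t,w)\mapsto tv^j(s)+B^jw$ is injective. So there are linear maps $\pi_j:\mathbb R^d\to\mathbb R^2$ with kernel $\operatorname{ran}B^j$, and the paths $z_j=\pi_jv^j$ never vanish.

Taking $t=0$ in (7) shows that $(B^{j-1})^TS_jB^j$ is invertible. So for each $\xi\in\mathbb R^d$ there is a unique $w(\xi)$ with

$$(B^{j-1})^TS_j\big(\xi+B^jw(\xi)\big)=0.$$

The linear map $\xi\mapsto S_j(\xi+B^jw(\xi))$ has kernel $\operatorname{ran}B^j$. Its values lie in $(\operatorname{ran}B^{j-1})^\perp=\operatorname{ran}\pi_{j-1}^T$. It therefore equals $\pi_{j-1}^TA_j\pi_j$ for an invertible $2\times2$ matrix $A_j$, which does not depend on $s$.

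Taking $t=1$ and $w=w(v^j(s))$ in (7) gives

$$\langle A_jz_j(s),z_{j-1}(s)\rangle>0.$$

The difference of the continuous arguments of these two paths thus stays in an open interval of length $\pi$. Hence

$$|\operatorname{turn}(z_{j-1})-\operatorname{turn}(A_jz_j)|<\pi.\tag{8}$$

An invertible linear map acts on arguments by a strictly monotone function $\alpha$ with $\alpha(\theta+\pi)=\alpha(\theta)\pm\pi$. So it preserves the property $|\operatorname{turn}|<q\pi$ for every positive integer $q$.

The map $\pi_k$ sends the given hyperplane to a line. So $z_k$ stays on a ray, and $\operatorname{turn}(A_kz_k)=0$. Downward induction with (8) gives $|\operatorname{turn}(z_j)|<(k-j)\pi$ for all $j<k$. ∎

*Proof (Theorem 1).* Suppose that $|\langle a,g\rangle-\beta|\le\varepsilon:=\exp(-K^{50})$ on $\Gamma_n\times Y$.

**Step 1: hidden states.** Write $g=h_k\circ\dots\circ h_1$, with matrices $S_j$ as in Definition 1. Put $H^0=\mathrm{Id}$ and $H^j=h_j\circ H^{j-1}$. The map $H=(H^0,\dots,H^k)$ is $K$-Lipschitz.

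For $\xi=(\xi^0,\dots,\xi^k)$ define the quadratic forms $q_j(\xi)=\langle S_j\xi^j,\xi^{j-1}\rangle$. They satisfy

$$|q_j(\xi+\zeta)-q_j(\xi)|\le|\zeta|\,(2|\xi|+|\zeta|).\tag{9}$$

Call $\xi$ an *increment of length $\sigma$* if $|\xi|\le K\sigma$ and $q_j(\xi)\ge\sigma^2/K$ for all $j$. Since $K\ge\Lambda^{2k}$, the vector $H(x)-H(x')$ is an increment of length $|x-x'|$. If $\xi'$ is within $3K^{-3}\sigma$ of an increment of length $\sigma$, then (9) gives

$$|\xi'|\le2K\sigma,\qquad q_j(\xi')\ge\sigma^2/(2K).\tag{10}$$

**Step 2: an affine model.** Apply Lemma 3 to $H$. The marked points of the resulting disc $D$ lie in $\Gamma_n$. We have

$$r_{2M}\ge(20e^{2T}M^2)^{-2M}\ge K^{-194M}\ge\varepsilon,$$

so $\varepsilon\le r_{i+1}\le K^{-5}r$.

Modify the models $b_p+By$ in two ways. Replace block $0$ by its exact value $(p,y)$. Replace the component of block $k$ along $a$ by the constant $\beta$. The models keep the same form, with a common matrix $B$, and their root mean square error is at most $11K^{-5}r$.

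Let $p,p'$ be marked points, possibly equal, and let $|w|\le K^4r$. Then $\|w\|_1\le\lambda/2$, so at least half of the points $y\in Q$ have $y+w\in Q$. For one such $y$, the squared errors at $(p,y+w)$ and $(p',y)$ sum to at most $4(11K^{-5}r)^2$. Since $11\sqrt8\le K$, we obtain:

$$b_p-b_{p'}+Bw\ \text{ is within }K^{-4}r\text{ of an increment of length }|(p-p',w)|.\tag{11}$$

**Step 3: positivity along a path.** Take $p=p'$ and $|w|=r$ in (11). By (10) and homogeneity,

$$|Bw|\le2K|w|,\qquad q_j(Bw)\ge|w|^2/(2K)\qquad\text{for all }w.\tag{12}$$

In the notation of (3), put $v_l=(b_{p_l}-b_c)/\rho_l$. We have $r/K\le\rho_l\le r$. For $|w|\le K^4$, apply (11) to $p_l$, $c$ and $\rho_lw$, and divide by $\rho_l$:

$$v_l+Bw\ \text{ is within }K^{-3}\text{ of an increment of length }\sqrt{1+|w|^2}.\tag{13}$$

In particular $|v_l|\le2K$.

Next, $|p_l-p_{l+1}|\le\rho_l(T+2W)/N\le\rho_lK/N$ and $1-\rho_{l+1}/\rho_l\le K/N$, where $N\ge K^{24}$. Use (11) with $w=0$ in the identity

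$$v_l-v_{l+1}=\frac{b_{p_l}-b_{p_{l+1}}}{\rho_l}-\Big(1-\frac{\rho_{l+1}}{\rho_l}\Big)v_{l+1}.$$

This gives $|v_l-v_{l+1}|\le3K^2/N+K^{-3}\le2K^{-3}$.

Let $v(s)$ be the polygonal path through $v_0,\dots,v_N$. Each $v(s)$ is within $2K^{-3}$ of a vertex. For $|w|\le K^4$, Eqns. (13) and (10) therefore give $q_j(v(s)+Bw)>0$. For $|w|>K^4$, Eqns. (9) and (12) give

$$q_j(v(s)+Bw)\ge\frac{|w|^2}{2K}-2K\,(4K|w|+2K)>0.$$

By homogeneity and (12), $q_j(tv(s)+Bw)>0$ for all $(t,w)\ne0$. This is condition (7) for the blocks of $v$ and $B$.

**Step 4: contradiction.** By the modifications in Step 2, $\operatorname{ran}B^k$ and all $v^k(s)$ lie in $a^\perp$, and we may take $\pi_0(p,y)=p$. The path $\pi_0v^0$ is then the polygon through the unit vectors $R_{-\theta_l}e_2$. Consecutive vertices differ by the angle $2W/N<\pi$. So its turn is $-2W=-k\pi$, which contradicts Lemma 4. ∎

### A.4 Proofs for Theorem 2 and Corollary 2

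We first convert the isotopy into a flow of the required type. Recall that $W=k\pi/2$.

**Lemma 5.** *Let $\psi_t$ be a smooth planar isotopy from the identity that satisfies Lemma 2(a), and let $\Phi_t=\psi_t\times\mathrm{Id}$.*

- *$\Phi_1$ preserves volume, and $\mathrm{Lip}(\Phi_1^{\pm1})\le1+\delta$. This does not need the bound on $\theta$.*
- *$\Phi_1\in\mathcal C(W+\delta)$.*
- *If $\alpha=W/L<\pi/2$ and $\sin\alpha+\delta\le\kappa$, then $(\cos\alpha)^L\Phi_1\in\mathcal R_L(\kappa)$.*

*Proof.* Let $J_t=R_{t\theta}(I+tU)$. Then $\det J_t=1$ and $J_t^{-1}=(I-tU)R_{-t\theta}$, which gives the first claim.

The planar velocity field has Jacobian

$$\dot J_tJ_t^{-1}=\theta R_{\pi/2}+R_{t\theta}UR_{-t\theta}.$$

Its norm is at most $W+\delta$, which gives the second claim.

For the third, let $F_j=(\cos\alpha)^j\Phi_{j/L}$ and $f_j=F_j\circ F_{j-1}^{-1}$. The planar block of $J_{f_j}$ is within $\delta$ of $\cos\alpha\,R_{\theta/L}$. The other block is $\cos\alpha\,I$. For $|\varphi|\le\alpha$,

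$$\|\cos\alpha\,R_\varphi-I\|_2^2=\cos^2\alpha-2\cos\alpha\cos\varphi+1\le\sin^2\alpha.$$

Hence $\|J_{f_j}-I\|_2\le\kappa$, and $F_L=f_L\circ\dots\circ f_1\in\mathcal R_L(\kappa)$. ∎

*Proof (Theorem 2).* If $\mathcal T=\mathcal R_L(\kappa)$, take $\delta=\kappa-\sin(W/L)>0$ and $\gamma=\cos^L(W/L)$. If $\mathcal T=\mathcal C(V)$, take $\delta=\min(1,V-W)$ and $\gamma=1$.

The planar discs with centers $c_n=(2n^2,0)$ and radii $n$ are disjoint and locally finite. On the $n$-th disc define

$$\phi_t(c_n+np)=c_n+n\psi^n_t(p),$$

and let $\phi_t$ be the identity elsewhere. This isotopy satisfies Lemma 2(a). By Lemma 5, $f=\gamma\,(\phi_1\times\mathrm{Id})$ lies in $\mathcal T$.

Put $x_n=(c_n,0)\in\mathbb R^d$ and $E_n=x_n+n(\Gamma_n\times Y)$. Let $g\in\mathcal M_k(\Lambda)$. Rescaling every layer shows that $x\mapsto g(x_n+nx)/n$ also lies in $\mathcal M_k(\Lambda)$. By Theorem 1 there is $\varepsilon>0$ such that, for all large $n$ and all unit vectors $a$,

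$$\max_{x\in E_n}|\langle a,g(x)-g(x_n)\rangle|>\varepsilon n.\tag{14}$$

By Lemma 2(b), the first coordinate of $f$ is constant on $E_n$, which contains $x_n$. Taking $a=e_1$ gives $\sup_{E_n}|f-g|\ge\varepsilon n/2$, which tends to infinity. ∎

*Proof (Corollary 2).* Choose $\delta$ and $\gamma$ as above. Take the least $K$ allowed in Theorem 1 and $n=2K^{48}$. Let $\Psi=\psi^n_1\times\mathrm{Id}$ and $f=\gamma\Psi$, so that $f\in\mathcal R_L(\kappa)$. We may assume $|a|=1$.

Theorem 1 gives a point $x_0\in\Gamma_n\times Y$ with $|\langle a,g(x_0)\rangle-\beta|>\varepsilon=\exp(-K^{50})$. So the classifier is constant on the ball of radius $\varepsilon/K$ about $x_0$, and this ball lies in $[-2,2]^d$.

The image of the ball under $\Psi$ contains a ball of radius $\varepsilon/(2K)$ centered on the hyperplane $e_1^\perp$. Since $\Psi$ preserves volume, each label occupies volume at least $\frac12(\varepsilon/(K\sqrt d))^d$ in the original ball. The error probability is therefore at least

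$$\tfrac12\big(\varepsilon/(4K\sqrt d)\big)^d\ge\exp(-K^{51}).\qquad∎$$

### A.5 Proofs for Theorems 3 and 4

*Proof (Theorem 3).* Keep $f$, $\gamma$, $x_n$ and $E_n$ from the proof of Theorem 2.

(i) Let $g\in\mathcal M_k$. Both $f$ and $g$ are bi-Lipschitz, so Eqn. (1) holds almost everywhere, with bounded log-determinants. Suppose that $\ln p_f-\ln p_g$ is essentially bounded. Then the continuous function $|g|^2-|f|^2$ is bounded.

Since $f(x_n)=\gamma x_n$, we get $|g(x_n)|\ge\gamma n^2$ for large $n$. For $x\in E_n$, the vector $f(x)-f(x_n)$ has length $O(n)$ and is orthogonal to $f(x_n)$. So $|f(x)|^2-|f(x_n)|^2=O(n^2)$, and the same holds for $g$. Uniformly in $x\in E_n$,

$$2\langle g(x_n),g(x)-g(x_n)\rangle=|g(x)|^2-|g(x_n)|^2-|g(x)-g(x_n)|^2=O(n^2).$$

With $a=g(x_n)/|g(x_n)|$, the left side of (14) is then $O(1)$. This is a contradiction.

(ii) Suppose that $g_j\in\mathcal M_k(\Lambda)$ and $p_{g_j}\to p_f$ in $L^1$. The points $g_j(0)$ are bounded. Otherwise, by (1), a subsequence of the densities would tend to zero uniformly on the unit ball.

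By inserting translations, we may assume that the first $k-1$ layers of each $g_j$ fix the origin. By Arzelà–Ascoli, along a subsequence all layers converge locally uniformly and their matrices $S$ converge. So $g_j\to g\in\mathcal M_k(\Lambda)$ locally uniformly. For each $z$,

$$|g_j^{-1}(z)-g^{-1}(z)|\le\Lambda^k\,|z-g_j(g^{-1}(z))|\to0.$$

For a standard Gaussian $Z$, the laws of $g_j^{-1}(Z)$ thus converge weakly to the law of $g^{-1}(Z)$. Hence $p_g=p_f$ almost everywhere, contradicting (i). ∎

*Proof (Theorem 4).* We may assume $\delta\le1$. Choose a sequence $(k_n)$ in which every positive integer occurs infinitely often. Repeat the construction of Theorem 2 with $\gamma=1$, using Lemma 2 with parameter $k_n$ in the $n$-th disc. Let $\phi=\phi_1$, which does not depend on $d$.

The first claim of Lemma 5 gives area preservation and the Lipschitz bounds. For $g\in\mathcal M_k$, Eqn. (14) holds for all large $n$ with $k_n=k$. The proof of Theorem 3 applies along that subsequence. ∎
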